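# On the Fragility of Prediction Markets When Participants Barely Influence Outcomes

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

A prediction market is useful when its prices collect what its traders know. The strongest guarantees of this kind hold in every equilibrium, but they treat the outcome as lying beyond the traders' control. In practice that is only approximately true.

Traders in an election market also vote. Employees who bet on a release date also work on the product. On decentralized platforms, an occasional disputed event is settled by a ballot among people who may hold positions. In each case the influence is slight, and one would hope that the damage to the forecast is slight too.

Earlier work studies the actions that a market induces [Ottaviani and Sørensen 2007], payments that keep those actions honest [Shi et al. 2009; Freeman et al. 2017], and attacks on settlement [Dai et al. 2026]. Closest to this paper, Chakraborty and Das [2014; 2016] let two agents trade once each and then vote on the outcome. They find collusive equilibria, ask how far such markets can be trusted, and set aside the case of very small influence. For exogenous outcomes, Ostrovsky [2012] proves that separable securities aggregate information in every equilibrium of an infinite-horizon market. Complementary signals can delay aggregation [Gao et al. 2013; Chen and Waggoner 2016], and ambiguity aversion can prevent it [Galanis et al. 2024].

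We allow repeated trading before the vote and show that an arbitrarily small influence can destroy aggregation. Our market uses the quadratic scoring rule and has no budget limits. Signals are independent, the forecast quantity is strictly increasing in each of them, and two traders are uninformed. The vote has weight $\varepsilon$ in the settlement, and there are $T$ turns to trade. At $\varepsilon=0$, every equilibrium reveals every signal. As $\varepsilon\to0$, on a fine price grid, we determine the worst case over trading orders, voting rules, public lotteries and equilibria. If $T\ll\varepsilon^{-3/2}$, prices still reveal essentially everything. If $T\gg\varepsilon^{-3/2}$, they are exactly as informative, in the limit, as the best *additive* function of the signals. That can be an arbitrarily small share of what the traders know. The worst case is approached by perfect Bayesian equilibria under majority voting.

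The cause is leverage. A trader holding many more than $1/\varepsilon$ shares cares more about the vote than about her information, so the vote can silence her. The difficulty is to make her acquire such a position willingly, despite the adverse selection behind the no-trade theorem [Milgrom and Stokey 1982]. Our construction borrows the ideas of hostages [Williamson 1983], of raising stakes gradually [Watson 1999], and of enforcing play through multiple final-stage equilibria [Benoit and Krishna 1985].

## 2. MODEL

Informed traders $1,\dots,n$, with $n\ge2$, privately observe independent signals $s_i$. Each signal takes finitely many real values, and at least two. The quantity to be forecast is $Z=Z(s_1,\dots,s_n)\in(0,1)$, and raising any one signal raises $Z$ by at least $\gamma>0$. We call the signal distributions and $Z$ the *information structure*. Two further traders, Alice and Bob, have no signal. All $N=n+2$ traders are risk-neutral.

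In the market stage, prices lie on the grid $\{0,\delta,2\delta,\dots,1\}$, and the opening price $p_0$ is arbitrary. We write $[z]$ for the grid point nearest $z$, breaking ties downward. A commonly known *schedule* assigns $T$ turns to the traders, at least one to each. The market maker uses the quadratic market scoring rule [Hanson 2007]. A trader who finds the price at $y$ and leaves it at $x$ earns

$$(v-y)^2-(v-x)^2=(x-y)(2v-x-y),\tag{1}$$

where $v$ is the liquidation value. She thus buys $2(x-y)$ shares. Her *position* $q$ is the sum of these purchases, and her total profit is affine in $v$ with slope $q$. Between moves, public lotteries with finitely many outcomes may be drawn, independently of the signals. The public history $h$ records prices and lotteries.

In the voting stage, the traders simultaneously cast ballots in $\{0,1\}$. A voting rule, such as the mean or the majority, maps the ballots to $m\in[0,1]$, and

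$$v=(1-\varepsilon)Z+\varepsilon m.$$

Equivalently, the vote settles the market with probability $\varepsilon$. Payoffs are trading profits. Note that $|v-Z|\le\varepsilon$.

Our guarantees cover all Nash equilibria. Our construction is a perfect Bayesian equilibrium (PBE) in the sense of Fudenberg and Tirole [1991]. After every history, traders share a product belief over signals. The belief about a trader changes only when she moves, by Bayes' rule whenever possible, and every type acts optimally.

Let $p_T$ and $h_T$ be the closing price and history. We measure error in two ways:

$$L=\mathbb E(Z-p_T)^2,\qquad R=\mathbb E\operatorname{Var}(Z\mid h_T)\le L.$$

The second is the error of a Bayesian observer who has watched every trade. Finally, let

$$\sigma=\operatorname{Var}Z-\sum_{i=1}^n\operatorname{Var}\mathbb E[Z\mid s_i].$$

By independence, $\sigma$ is the mean squared error of the best predictor of the form $u_1(s_1)+\dots+u_n(s_n)$.

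## 3. EQUILIBRIUM ANALYSIS

The first lemma compares equilibrium payoffs with the profit from a single honest trade, a device also used by Ostrovsky [2012].

LEMMA 3.1. *For every schedule and voting rule, every Nash equilibrium satisfies $L\le\sigma+2(N+1)\varepsilon+N\delta^2/4$.*

PROOF. Let trader $i$ move the price to $[\mathbb E[Z\mid s_i,h]]$ at her first turn and pass thereafter. (For Alice and Bob, take $s_i$ constant.) The price $y$ that she finds is independent of $s_i$. By Jensen's inequality, she expects at least

$$\operatorname{Var}\mathbb E[Z\mid s_i]+(\mathbb EZ-\mathbb Ey)^2-\delta^2/4-2\varepsilon.$$

For the first mover, $y=p_0$. On the other hand, profits telescope, so their expected sum is at most $\operatorname{Var}Z+(\mathbb EZ-p_0)^2-L+2\varepsilon$. Summing the lower bounds gives the claim. ∎

LEMMA 3.2. *Let $\delta\le\gamma/2$. For every schedule and voting rule, every Nash equilibrium satisfies*

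$$R\le C\varepsilon\sqrt{T(1+\varepsilon T)},$$

*where $C$ depends only on the information structure. If $\varepsilon=0$, the history reveals every signal and $L\le\delta^2/4$.*

PROOF. We may assume $\varepsilon\le\gamma^2/32$, since otherwise a large $C$ suffices. We consider only histories of positive probability. The posterior $\nu_h$ at such a history is a product measure, because the likelihood of $h$ factors over traders.

Fix an informed trader $i$, two of her signal values $a<a'$, and $\theta\in(0,1)$. Call a history *ambiguous* if both values have posterior probability at least $\theta$ at that history and at all its prefixes. Let $E$ be the event that $h_T$ is ambiguous.

*Step 1: ambiguity requires a large position.* On $E$, both types choose $i$'s last price $x$ with positive probability. Their expectations of $Z$ at that turn differ by at least $\gamma$, so one of these is at least $\gamma/2$ from $x$. By moving to her rounded expectation instead, that type gains at least $(\gamma^2-\delta^2)/4\ge\gamma^2/8$ in profit evaluated at $Z$.

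Let $q$ be her final equilibrium position. The gap between $v$ and $Z$ offsets at most $\varepsilon|q|+\varepsilon(|q|+2)$ of this gain. Hence $E$ is empty if $\varepsilon=0$, and otherwise

$$|q|\ge\gamma^2/(32\varepsilon)\quad\text{on }E.\tag{2}$$

*Step 2: continuation gains are bounded.* Let $W_j(c,h)$ be trader $j$'s expected payoff given $h$ and $s_j=c$. Subtract the conditional expectation of her past profit evaluated at $Z$, and call the remainder $U_j(c,h)$. She can always pass from now on, so $U_j\ge-2\varepsilon T$. By telescoping, $\sum_{j,c}\nu_h(s_j=c)U_j(c,h)\le1+2\varepsilon$. Put $\Lambda=3+2N\varepsilon T$. At every ambiguous history, it follows that

$$|U_i(a,h)|,\ |U_i(a',h)|\le\Lambda/\theta.$$

*Step 3: the position grows like a random walk.* Define an auxiliary process $\mathbb P^*$ in which the other traders follow the equilibrium. Trader $i$ ignores her signal. She draws her move from its equilibrium distribution given $h$, conditioned on keeping the history ambiguous. The process stops, at a time $\tau$, when she has no such move or the market closes. (If the initial history is not ambiguous, then $E$ is empty and this step is unnecessary.)

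Each ambiguous closing history is at least as likely under $\mathbb P^*$ as in equilibrium. The law of $s_{-i}$ given $h$ is the same under both.

Every move that $i$ makes under $\mathbb P^*$ is played in equilibrium by both types, so it is optimal for both. Therefore $W_i(a,h_t)$ and $W_i(a',h_t)$ are $\mathbb P^*$-martingales up to $\tau$. With $D=Z(a',s_{-i})-Z(a,s_{-i})\in[\gamma,1]$, their difference is

$$q_t\,\mathbb E^*[D\mid h_t]+U_i(a',h_t)-U_i(a,h_t).$$

Step 2 now gives $|\mathbb E^*[D(q_\tau-q_t)\mid h_t]|\le4\Lambda/\theta$. Writing $\Delta_t=q_t-q_{t-1}\in[-2,2]$, we obtain

$$\gamma\,\mathbb E^*q_\tau^2\le\mathbb E^*\sum_{t\le\tau}D\big(\Delta_t^2+2\Delta_t(q_\tau-q_t)\big)\le20T\Lambda/\theta.$$

By (2) and Markov's inequality, $\Pr(E)=O(\varepsilon^2T\Lambda/\theta)$.

*Step 4: conclusion.* Posteriors are martingales in equilibrium. Stopping when the posterior of $a$ or $a'$ first falls below $\theta$ gives

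$$\mathbb E[\nu_{h_T}(a)\nu_{h_T}(a')]\le\theta+\Pr(E).$$

Comparing two independent draws from $\nu_{h_T}$ shows that $R$ is at most the sum of the left side over all $i$ and $a<a'$. For $\varepsilon>0$, take $\theta=\varepsilon\sqrt{T\Lambda}$; the claim is trivial if this is at least $1$. For $\varepsilon=0$, let $\theta\to0$. All signals are then revealed, so the last trader knows $Z$ and moves to a nearest grid point. ∎

Two schedules show that the error $\sigma$ and the horizon $\varepsilon^{-3/2}$ are both sharp. Put

$$d_0=\tfrac14\min_s\min\{Z(s),1-Z(s)\},\qquad \ell=\lceil2n/d_0\rceil.$$

A *round* consists of $\ell$ repetitions of (Bob, Alice), followed by (Bob, $1$), …, (Bob, $n$). The *periodic* schedule has $2r$ rounds and then a closing turn for Bob. The *late-entry* schedule is the same, except that the pairs (Bob, $i$) are omitted from the first $r$ rounds. In both, $T=\Theta(r)$.

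LEMMA 3.3. *Fix an information structure and $\eta\in(0,1)$, and let the vote be by majority. There are $K,\varepsilon_0>0$ such that the following holds for $0<\varepsilon\le\varepsilon_0$. Take the late-entry schedule with $r\ge K\varepsilon^{-3/2}$, or the periodic schedule with $r\ge K\varepsilon^{-3/2}\ln(1/\varepsilon)$. For all sufficiently small $\delta$ and suitable public lotteries, there is a PBE in which the closing posterior over signals equals the prior with probability at least $\sigma/\operatorname{Var}Z-\eta$. In particular, $R\ge\sigma-\eta$.*

Section 4 gives the proof. Let $R^*(\varepsilon,T)$ be the limit superior, as $\delta\to0$, of the supremum of $R$ over opening prices, schedules with at most $T$ turns, voting rules, lotteries and Nash equilibria.

**Main result.** THEOREM 3.4. *Fix an information structure as in Section 2. Then $R^*(0,T)=0$ for every $T\ge N$. As $\varepsilon\to0$ with $T=T(\varepsilon)\ge N$,*

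$$R^*(\varepsilon,T)\longrightarrow\begin{cases}0&\text{if }T\varepsilon^{3/2}\to0,\\ \sigma&\text{if }T\varepsilon^{3/2}\to\infty.\end{cases}$$

*The same limits hold if only majority voting and perfect Bayesian equilibria are admitted.*

PROOF. Lemma 3.2 gives the claim for $\varepsilon=0$ and the first limit. Lemma 3.1 and the late-entry case of Lemma 3.3 give the second. ∎

### 3.1 Accuracy of prices

In this model, aggregation survives vanishing influence, uniformly in the horizon, if and only if $Z$ is additive. Otherwise the loss can be almost total.

For example, take recursive majority-of-three of depth $k$ on $3^k$ fair bits. Its variance is $1/4$. Each bit is pivotal with probability $2^{-k}$, so the additive part has variance $(3/4)^k/4$. An arbitrarily small perturbation makes the function strictly increasing with values in $(0,1)$. At $\varepsilon=0$, every equilibrium prices this event essentially perfectly. For large $k$ and any small $\varepsilon>0$, a long enough market has a PBE that, with probability close to one, reveals nothing.

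The exponent $3/2$ has an informal explanation. In $T$ turns, an uninformed trader can build a stake of order $\varepsilon T$ in the vote, so he can be trusted with deposits of that size. These secure about $1/\varepsilon$ successive fair bets of size $\varepsilon T$. The bets leave an informed trader with about $T\sqrt\varepsilon$ shares, and silencing her takes about $1/\varepsilon$.

### 3.2 Role of the vote

The vote never moves the liquidation value by more than $\varepsilon$, so a nearly correct settlement does not certify informative prices. All ballots in the construction are unanimous. They become strict best responses if voters receive any reward for siding with the majority.

Lemma 3.3 asserts that a bad equilibrium exists, and it relies on the fact that either unanimous vote is stable at any positions. Lemmas 3.1 and 3.2 also cover the mean vote used by Chakraborty and Das, but whether the error $\sigma$ is attainable under that rule remains open. So does the need for the logarithm in the periodic schedule.

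## 4. THE COLLUSIVE EQUILIBRIUM

We now prove Lemma 3.3. In the first $r$ rounds, Alice and Bob build large opposite positions. In the last $r$, Bob holds deposits from the informed traders while fair bets give them large positions too. He then pays them for their silence, out of profits from occasions on which all signals are disclosed.

Ballots are always unanimous. No voter is then pivotal, so we may prescribe $m\in\{0,1\}$ as any function of the public history. Put

$$X=(1-\varepsilon)Z+\varepsilon/2,$$

so that $v=X\pm\varepsilon/2$. When $m$ is a fair coin, trades made before the toss can be valued at $X$. Note that $X\in[4d_0,1-4d_0]$.

Constants in $O(\cdot)$ depend only on $\eta$ and the information structure. We take $\varepsilon_0$ small and $K$ large. Terms $o(1)$ vanish as $\delta\to0$ with $\varepsilon$ and $r$ fixed, uniformly over histories. We assume $\delta<(1-\varepsilon)\gamma$, so a trader who announces her rounded expectation of $X$ plus a constant reveals her signal.

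### 4.1 Punishments

A *fallback* fixes $m$ to be $0$, $1$, or a fair coin tossed after the close. The remaining turns are then played as a PBE of the resulting market, whose outcome is exogenous.

LEMMA 4.1. *A fallback exists from every history and product belief. If it starts right after a move by Alice or Bob, that trader expects at most $1$ from later trades. If the move was in the first $r$ rounds, that trader expects $o(1)$.*

PROOF. The game is finite. For beliefs of full support it has a sequential equilibrium [Kreps and Wilson 1982], which is a PBE [Fudenberg and Tirole 1991]. For other beliefs, take a convergent sequence of such equilibria. Optimality of every type, and Bayes' rule at moves of positive probability, pass to the limit.

Let $Y$ be the expectation of $v$ given all signals, and let $y$ be the current price. Future profits total at most $\operatorname{Var}Y+(\mathbb EY-y)^2\le1$ in expectation. Each trader can secure $0$ by passing, which gives the first bound.

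For the second bound, the next mover, who is a different trader, can earn $(\mathbb EY-y)^2-o(1)$ by moving to $[\mathbb EY]$. In addition, each informed trader $i$ can ignore her signal until the last round, passing at her other turns. In that round every trader $j<i$ moves to a grid point nearest her own expectation of $Y$, and so reveals $s_j$. Trader $i$ then finds a price $y'$ that is independent of $s_i$ given $s_{<i}$. By Jensen's inequality, her best last trade earns at least

$$\mathbb E\big(\mathbb E[Y\mid s_{\le i}]-\mathbb E[y'\mid s_{<i}]\big)^2-o(1)\ge\mathbb E\big(\mathbb E[Y\mid s_{\le i}]-\mathbb E[Y\mid s_{<i}]\big)^2-o(1).$$

These amounts sum to $\operatorname{Var}Y-o(1)$, leaving $o(1)$ for the trader who just moved. ∎

If $\sigma/\operatorname{Var}Z\le\eta$, any fallback proves Lemma 3.3. Assume otherwise from now on.

### 4.2 Strategies

Set

$$d=[d_0],\quad w=2d(1-d),\quad b=\lceil\varepsilon^{-1/2}\rceil,\quad \kappa=\lceil4n/\eta\rceil,\quad \rho_0=1-\frac{\sigma}{\operatorname{Var}Z}+\frac\eta2.$$

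Let $\varphi=2^{-J}$, where $J$ is the least integer for which $\varphi\le\eta\operatorname{Var}Z/(8n)$ under late entry, or $\varphi\le\varepsilon^3$ under the periodic schedule. For small $\varepsilon$, the first inequality holds in both cases.

Bob moves before every other trader, and we say that he *presents* a price to that trader.

**First half.** Let $\nu$ be the public belief, initially the prior. Put $p=[\mathbb E_\nu X]$ and $f_i(a)=\mathbb E_{\nu_{-i}}X(a,s_{-i})$.

At Alice's $k$th turn, Bob presents $p+d_k$ and she leaves $p-d_k$, where $d_k=[\min\{k\varepsilon/4,d_0\}]$. To each informed trader he presents $p$, and she passes.

Suppose trader $i$ instead leaves $x\ne p$. Then $\nu_i$ is replaced by a distribution under which $\mathbb E_\nu X$ is the point of the interval from $\min f_i$ to $\max f_i$ nearest $x$. Play continues with the new $\nu$ and $p$. Let $\rho=\rho_0$ if no informed trader deviates in the first half, and $\rho=1$ otherwise.

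**Second half.** The symbols $\nu,p,f_i,\rho$ now keep their values from the end of the first half. Let $q_i^0$ be trader $i$'s position at that time. From here until any fallback, public beliefs follow Bayes' rule when possible and are otherwise unchanged.

Bob presents $p+[\varepsilon/4]$ and $p-[\varepsilon/4]$ to Alice at her first two turns, and $p$ afterwards. She always leaves $p$, and so expects to earn $\varepsilon^2/8+o(1)$.

To an informed trader Bob first presents $p$. Thereafter he presents the price that she herself last left, unless she has accepted an offer. An *offer* $x\to y$ is a promise that, if she leaves $x$ now, he will present $y$ at her next turn. If she finds $y_t$ and leaves $x_t$ in round $t$ of this half, her profit in this half is

$$(v-p)^2-(v-x_r)^2+\sum_{t<r}\big((v-y_{t+1})^2-(v-x_t)^2\big).\tag{3}$$

Thus only her last price and her accepted offers matter. An accepted offer $x\to y$ is worth the amount in (1) and adds $2(x-y)$ shares.

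Informed traders accept all offers in stages 1–3 below, and leave $p$ when given no other instruction. A trader who declines an offer in stage 1 or 2 is *excluded* and receives no more offers. The stages run concurrently for all informed traders, with at most one accepted offer per trader per round.

1. *Deposits.* Bob makes $3b$ pairs of offers $1\to1-d$ and $0\to d$. At $v=X$, each offer has negative value and each pair is worth exactly $-w$.

2. *Bets.* There are up to $J$ *attempts*, each consisting of $M$ blocks of $b$ rounds. Before each block, a public fair sign $\xi$ is drawn. Throughout the block Bob offers $p+\xi d\to p-\xi d$, which is worth $4\xi d(v-p)$. Betting stops after the first *successful* attempt. Both $M$ and success are defined below.

3. *Refunds.* Bob makes $3b$ pairs of offers $1-d\to1$ and $d\to0$. At $v=X$, each offer has positive value and each pair is worth $w$. If anyone has been excluded, he makes $\lceil1/w\rceil$ extra pairs.

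4. *Reward and disclosure.* This stage occurs only if an attempt succeeded and nobody is excluded. A lottery selects at most one informed trader, each with probability $1/\kappa$. For $\kappa$ rounds Bob offers her $x\to p$ for every $x$, and she leaves $[f_i(s_i)]$. Then, independently with probability $\rho$, there is a disclosure round in which every informed trader leaves $[f_i(s_i)]$.

5. *Last round.* If an attempt succeeded, the non-excluded informed traders are *bound* and leave $p$. Every other informed trader leaves her rounded posterior expectation of $X$. A fair coin then determines $m$, and Bob closes at the rounded public expectation of $v$.

To define success, let $Q$ be $4db$ times the sum of all signs drawn so far. Call the sign sequence of an attempt *good* if, at its end, $|q_i^0+Q|\ge3/\varepsilon$ for every $i$. A sum of $M$ fair signs takes each value with probability at most $M^{-1/2}$, and the resulting values of $Q$ are $8db$ apart. From any starting point, the fraction of sequences that are not good is therefore at most

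$$n\Big(1+\frac{3}{4db\varepsilon}\Big)M^{-1/2}.$$

Choose $M=O(1/\varepsilon)$ to make this at most $1/2$. Before each attempt, a fixed rule designates exactly half of all sequences, all of them good, as successful. The probability that every attempt fails is then exactly $\varphi$, whatever happened in the first half.

Rounds reserved for a step that does not occur are idle. The stages need $O(J\varepsilon^{-3/2})\le r$ rounds, and any spare rounds are idle and come first.

**Deviations that trigger a fallback.** The following moves start a fallback, with beliefs unchanged. After any other deviation, the rules above continue to apply.

| Deviation | Vote $m$ |
|---|---|
| Bob, in the first half | fair coin tossed after the close |
| Bob, in the second half before his closing turn | $0$ |
| Alice, at any turn | $1$ |
| A bound trader, in the last round | $0$ if her final position is positive, otherwise $1$ |

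The game is finite, so it suffices to rule out one-shot deviations at histories where no fallback has begun.

### 4.3 Incentives in the second half

**Alice and Bob.** At her $k$th turn of the first half Alice sells $4d_k$ shares, and $d_k=d$ once $k\ge1/\varepsilon$. For small $\delta$ we have $4d\ell\ge7n$. Hence she is short at least $6nr$ shares throughout the second half. Each informed trader holds at most $4r$ shares in absolute value, whatever she has done, and all positions sum to at least $-2$. So Bob is long at least $r$ shares.

A deviation by either of them gains at most $1$ at once and, by Lemma 4.1, at most $1$ later. The adverse vote costs at least $\varepsilon r/2\ge Kb/4$ on the existing position.

Under compliance, Alice's future profit is $O(1)$ in absolute value. Each informed trader expects at most $O(b)$ from future trades. Indeed, blocks whose signs are not yet drawn have mean zero, and she will accept only $O(b)$ other offers, each worth at most $1$. Total future profit is at least $-1$, so Bob expects at least $-O(b)$. For large $K$, both comply. Bob's closing trade is optimal because the vote is already fixed.

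**Informed traders in the last round.** A trader who is not bound cannot affect the vote, so her prescribed trade is optimal. A bound trader has accepted every bet and at most $O(b)$ other offers. Whatever price she leaves, her final position has absolute value at least $3/\varepsilon-O(b)\ge2/\varepsilon$. A deviation gains at most $1$ when valued at $X$, and the adverse vote costs at least $1$.

**Informed traders in earlier rounds.** By (3), a move in a round without an offer does not affect her payoff. This includes the disclosure round, after which she is bound. Refund offers have positive value, and declining one has no other consequence. In a reward round, $[f_i(s_i)]$ selects the most valuable offer.

It remains to check stages 1 and 2. Define her *information payoff* as the expected value of $(v-p)^2-(v-x_r)^2$ plus her reward offers. Put $e(z)=(z-[z])^2$. Let $g_i$ be the expectation of $X$ with $s_1,\dots,s_i$ fixed and the other signals drawn from $\nu$. Write

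$$A_i=(f_i-p)^2-e(f_i),\qquad F_i=\mathbb E_{\nu_{-i}}\big[(g_i-p)^2-e(g_i)\big],$$

both of which are functions of $s_i$.

Suppose first that nobody else is excluded.

- If every attempt fails, she learns $s_{<i}$ in the last round. Her information payoff is $F_i$, whether or not she is excluded.
- If an attempt succeeds and she is not excluded, she receives $\kappa A_i$ with probability $1/\kappa$, and ends at $p$. Her information payoff is $A_i$.
- If an attempt succeeds and she is excluded, stage 4 is canceled and the others are bound. She learns nothing, so her information payoff is again $A_i$.

Exclusion does not affect success, so it leaves her information payoff unchanged. If somebody else is already excluded, her information payoff lies in $[0,1]$ either way. Staying then earns her extra refunds worth at least $1$.

It therefore suffices that the current and remaining offers of stages 1–3, without the extra refunds, have nonnegative expected value for every type. Future blocks have mean zero. In stage 1, the remaining deposits cost at most $3bw$. In stage 2, the rest of the current block costs at most $4db\le3bw$. In both cases the refunds of $3bw$ cover the cost.

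### 4.4 Incentives in the first half

**Informed traders.** Since $\mathbb E_{\nu_{-i}}g_i=f_i$, a compliant trader's expected future profit is

$$(1-\varphi)A_i+\varphi F_i=(f_i-p)^2+c_i,\tag{4}$$

where

$$c_i=-(1-\varphi)e(f_i)+\varphi\,\mathbb E_{\nu_{-i}}\big[(g_i-f_i)^2-e(g_i)\big]\le\varphi.$$

The term $c_i$ does not depend on $\nu_i$, $p$, $\rho$ or her position. So leaving $x$, and thereby changing $p$ to $p'$, changes her payoff by exactly

$$(f_i-p')^2-(f_i-x)^2.$$

If $\min f_i\le x\le\max f_i$, then $p'=x$. If $x>\max f_i$, then $p'=[\max f_i]\le x$, and every value of $f_i$ is at least as close to $p'$ as to $x$. The case $x<\min f_i$ is symmetric. No type gains.

**Alice.** Her prescribed first-half trades have total expected value $o(1)$, so compliance yields $\varepsilon^2/8+o(1)$ in future profit.

Suppose she deviates at her $k$th turn, which raises the expected value of $v$ by $\varepsilon/2$. Up to $o(1)$, that trade earns at most $(d_k-\varepsilon/2)^2\le d_k^2$, and by Lemma 4.1 her later trades earn nothing. She is already short $4\sum_{u<k}d_u\ge2(k-1)d_k-o(1)$ shares. Net of the loss on those shares, she receives at most

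$$d_k^2-\varepsilon(k-1)d_k+o(1)\le\varepsilon^2/16+o(1),$$

because $d_k\le k\varepsilon/4+o(1)$. So she complies.

**Bob.** Suppose he finds the price at $y$. By Lemma 4.1, deviating yields at most $(\mathbb E_\nu X-y)^2+o(1)$, and it does not change the expected value of his existing position.

Under compliance, his closing trade incorporates the coin that decides the vote. With probability at least $\rho$, independently of the signals, it also incorporates all the signals. Total expected future profit is therefore at least

$$(\mathbb E_\nu X-y)^2+\rho\operatorname{Var}_\nu X+\varepsilon^2/4-o(1).$$

Subtract Alice's share and the informed traders' shares (4). Compliance then exceeds deviation by at least

$$\rho\operatorname{Var}_\nu X-\sum_i\operatorname{Var}_\nu f_i-n\varphi+\varepsilon^2/8-o(1).\tag{5}$$

If no informed trader has deviated, then $\nu$ is the prior and $\rho=\rho_0$. The first two terms of (5) sum to $(1-\varepsilon)^2(\eta/2)\operatorname{Var}Z\ge n\varphi$.

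Otherwise the schedule is periodic and $\rho=1$. The first two terms have a nonnegative sum by independence, and $n\varphi\le n\varepsilon^3\le\varepsilon^2/16$.

In both cases (5) is positive for small $\delta$. The strategies and beliefs therefore form a PBE.

### 4.5 Information revealed

On the equilibrium path, suppose that an attempt succeeds, nobody is selected for a reward, and there is no disclosure round. Then no move depends on any signal, and the closing posterior is the prior. This event is determined by the lotteries alone, and its probability is

$$(1-\varphi)(1-n/\kappa)(1-\rho_0)\ge\frac{\sigma}{\operatorname{Var}Z}-\eta.$$

Hence $R\ge\sigma-\eta\operatorname{Var}Z\ge\sigma-\eta$, which proves Lemma 3.3. ∎
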